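\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Ex}{\mathbb E}
\newcommand{\qedbox}{\hfill$\square$}

\begin{document}

\title{Quantum Algorithm for Anomaly Detection of Sequences\\
with Square-Root Dependence on Length and Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anomaly Detection using Piecewise Aggregate approximation in the Amplitude Domain (ADPAAD) replaces each sliding window of a sequence by the means of $q$ amplitude subsections, and scores it by its average distance to all windows. For $K$ windows of length $n$ and score tolerance $\varepsilon$, the quantum algorithm of Guo et al.\ lists $T$ anomalies in time $\Ot(\sqrt{KnT}/\varepsilon^3)$. We reduce the number of queries to the sequence to $\Ot(\sqrt{mT/\varepsilon})$. Here $m\le Kn$ is the length of the sequence, equal to $K+n-1$ for unit stride, and $T\ge1$ bounds the number of windows that are anomalous or within $\varepsilon$ of being so. We assume a bounded threshold and a known constant lower bound on the normalized mean distance, which is weaker than the earlier assumption. With quantum random access gates, the same bound is attained in time if $q$ is fixed and $\varepsilon\ge1/m$, and time $\Ot(\sqrt{mT}/\varepsilon)$ is attained for every $q$. For $q=2$, every stride, $1/n\le\varepsilon\le1/1800$ and $T\le m/(202n)$, we prove that $\Omega(\sqrt{mT/\varepsilon})$ quantum queries and $\Omega(m)$ classical queries are necessary.
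\end{abstract}

\maketitle

\section{Introduction}

The aim of anomaly detection is to single out the parts of a data set that differ from the rest \cite{CBK}. ADPAAD \cite{Ren} does this for an unlabeled time series. A window of length $n$ moves along a sequence of length $m$ and cuts out $K$ subsequences. The amplitude domain of each subsequence is split into $q$ subsections, and the means of the elements in these subsections form its representation. A subsequence is reported if its representation is, on average, unusually far from the others.

Quantum algorithms are known for several kinds of anomaly detection, including kernel methods \cite{LR}, density estimation \cite{GuoDE}, the local outlier factor \cite{GuoLOF} and spectral methods \cite{Yuan}. For ADPAAD, Guo et al.\ \cite{Guo} estimate each score to error $\varepsilon$ by three nested amplitude estimations and apply Grover search to the scores. Their stated running time for $T$ anomalies is $\Ot(\sqrt{KnT}/\varepsilon^3)$, under an assumption that keeps the normalized distance of each pair of subsequences above a constant.

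We know of no later improvement for this problem, but two general results bear on it. Nested expectations with Lipschitz outer functions can be estimated at cost $\Ot(1/\varepsilon)$ \cite{BHSW,SWB}, which points to a bound of $\Ot(\sqrt{KnT}/\varepsilon)$. A single sum of $n$ numbers in $[0,1]$ can be found to relative error $\varepsilon$ with $O(\sqrt{n/\varepsilon})$ queries \cite{AGN}. Both results treat one score or one sum at a time, and neither uses the overlap of the windows. For unit stride and $n=m/2$, the factor $\sqrt{Kn}$ is already of order $m$, the cost of reading the whole sequence.

In this paper, we show that $\Ot(\sqrt{mT/\varepsilon})$ queries to the sequence suffice for the entire task, provided that the threshold is bounded and the \emph{mean} normalized distance is at least a known constant. The count $T$ includes subsequences whose score is within $\varepsilon$ of the threshold. The gain in $\varepsilon$ holds even for disjoint windows, and for unit stride the product $Kn$ also becomes the sum $K+n-1$. With quantum random access gates, the same bound holds for the time when $q$ is fixed and $\varepsilon\ge1/m$. We prove a matching lower bound for $q=2$ and every stride, when $1/n\le\varepsilon\le1/1800$ and $T\le m/(202n)$.

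The algorithm has three ingredients. The first is a summary of $b$ elements, built in time $\Ot(\sqrt{b/\lambda})$, that gives their mean in \emph{every} amplitude interval to error $O(\lambda)$. Summaries of disjoint blocks can be combined. Their classical relatives are quantile digests \cite{SBAS,CKMS}. The second is a tree in which overlapping windows share summaries, as in classical window aggregation \cite{AW}; we search it by quantum divide and conquer \cite{CKKSW,ABBLS,Vih}. The third is to learn the average-distance function once, before the search starts. This combines multilevel Monte Carlo \cite{Giles,An,BHSW} with Fourier features \cite{RR} or multipole interpolation \cite{GR,FD}.

Section~\ref{sec:review} defines the problem. Section~\ref{sec:alg} gives the algorithm and its analysis, Sec.~\ref{sec:lower} proves the lower bounds, and Sec.~\ref{sec:concl} concludes. The appendices prove four auxiliary lemmas.

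\section{Review of ADPAAD}
\label{sec:review}

\subsection{Definitions}

\textbf{Definition 1}. Sequence: The input is $x(0),\dots,x(m-1)$. The scores are invariant under translation and scaling of the values, so we take the values in $[0,1)$, on the grid $2^{-w}\mathbb Z$. An \emph{interval} is a set $J=[a,a')\subseteq[0,1)$ with grid endpoints, and $|J|=a'-a$.

\textbf{Definition 2}. Subsequence: For a window length $n$ and a stride $1\le s\le n$, let
\begin{equation}
X_i=\big(x(is),\dots,x(is+n-1)\big),\qquad 0\le i<K,\qquad m=(K-1)s+n .
\end{equation}
Thus $Ks\le m\le Kn$. The case $s=n$ covers $K$ unrelated subsequences.

\textbf{Definition 3}. Subsection: The subsections of $X_i$ are the intervals $I_i^t=[a_i^{t-1},a_i^t)$, where $0\le a_i^0\le\dots\le a_i^q\le1$. The bounds may be arbitrary and supplied with the input, as in Ref.~\cite{Guo}. Alternatively, they may be \emph{equal-width} bounds, which need not be supplied. In that case $a_i^t$ is $\min X_i+t(\max X_i-\min X_i)/q$ rounded up to the grid for $t<q$, and $a_i^q=\max X_i+2^{-w}$.

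\subsection{Classical Algorithm of ADPAAD}

(a) For each $i$, compute $\mu_i=(\mu_i^1,\dots,\mu_i^q)$, where $\mu_i^t$ is the mean of the elements of $X_i$ that lie in $I_i^t$. Ref.~\cite{Guo} leaves this undefined if there are no such elements; we then use the midpoint of $I_i^t$.

(b) With the normalized norm $\|y\|=(\frac1q\sum_t y_t^2)^{1/2}$, compute the scores $h_i$ given by
\begin{equation}
F(y)=\frac1K\sum_{k}\|y-\mu_k\|,\qquad \bar S=\frac1K\sum_iF(\mu_i),\qquad h_i=\frac{F(\mu_i)}{\bar S}.
\end{equation}

(c) Report the indices with $h_i\ge\delta$, where $\delta$ is a given threshold.

An algorithm that estimates the scores cannot decide those very close to $\delta$. For $0<\varepsilon\le\min\{1,\delta\}$, the \emph{detection problem} is therefore to output a list that contains every $i$ with $h_i\ge\delta$ and no $i$ with $h_i\le\delta-\varepsilon$. We assume that a number $E>0$ with $\bar S\ge E$ is known, and put
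\begin{equation}
T=\max\big\{1,\ \#\{i:h_i>\delta-\varepsilon\}\big\},\qquad \kappa=\frac{1+\delta}{\varepsilon E}.
\end{equation}
The assumption of Ref.~\cite{Guo} gives $\|\mu_i-\mu_k\|=\Omega(1)$ for $i\ne k$, and hence $E=\Omega(1)$. Since $h_i\le1/E$, only bounded thresholds matter in that setting, and $\kappa=O(1/\varepsilon)$.

\section{Quantum Algorithm}
\label{sec:alg}

This section proves the following theorem, in the model described in Sec.~\ref{sec:prelim}. The notation $\Ot$ hides factors polynomial in $w$ and $\log(mq\kappa)$.

\medskip
\textbf{Theorem 1}. \emph{Let $\bar S\ge E$ with $E$ known. For every stride, and for supplied or equal-width bounds, each of the following is achieved by a quantum algorithm for the detection problem. The algorithm need not know $T$. With probability at least $0.99$ it is correct and meets the stated bound.}

\emph{(a) For every $q$, it makes $\Ot(\sqrt{\kappa mT})$ queries to the sequence.}

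\emph{(b) For fixed $q$, it takes time $\Ot(\sqrt{\kappa mT}+\kappa)$. The hidden constants and powers of logarithms depend on $q$.}

\emph{(c) For every $q$, it takes time}
\begin{equation}
\Ot\Big(\sqrt{\kappa mT}+\kappa\sqrt{KT}+\min\{\kappa\sqrt m,\ \kappa^2\sqrt n\}\Big)\le\Ot\big(\kappa\sqrt{mT}\big).
\end{equation}

The three versions differ only in how they learn $F$. No time bound is claimed for version (a).

\subsection{Preliminaries}
\label{sec:prelim}

A \emph{query} is a use of $O_X:|p\rangle|z\rangle\mapsto|p\rangle|z\oplus x(p)\rangle$. Supplied bounds are read through a similar oracle, whose uses count towards the time but are not queries. \emph{Time} counts oracle uses, elementary gates and quantum random access gates. Such a gate swaps a register with an addressed cell of a quantum memory \cite{ABBLS}. This is stronger than the QRAM of Ref.~\cite{Guo}, which holds classical data; the end of Sec.~\ref{sec:analysis} treats that case. Arithmetic is done with $\Ot(1)$ bits, enough to make rounding irrelevant.

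A quantity is \emph{negligible} if it is at most $(wmq\kappa)^{-c}$, where the constant $c$ can be made as large as we wish. Subroutines have fixed running times and negligible failure probability. Inside another quantum subroutine they are run without measurement, keeping their workspace and using their inputs only as controls. A circuit that fails with probability at most $\beta$ on each input is within $O(\sqrt\beta)$, in operator norm, of a unitary that never fails. Since we make polynomially many calls, we may assume in the analysis that every summary computed in step 1 is correct.

A \emph{call} to a circuit is a possibly controlled use of it or its inverse, and is charged $\Ot(1)$ times its running time.

\medskip
\textbf{Lemma 3.1} (Known subroutines). The following hold up to negligible error.

(a) If a circuit produces a flagged component with probability at least $p_0$, then $\Ot(p_0^{-1/2})$ calls prepare this component, normalized, up to a phase \cite{YLC}.

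(b) If a circuit accepts input $u$ with probability $p(u)$, and $\tau\ge1$, then $\Ot(\tau)$ calls implement $|u\rangle\mapsto e^{\mathrm i\tau p(u)}|u\rangle$ \cite{GAW}.

(c) If a circuit outputs one of $d$ labels, where $\log d=\Ot(1)$, then all $d$ probabilities can be estimated to error $\alpha$ with $\Ot(1/\alpha)$ calls and $\Ot(d)$ further time \cite{vA}. The mean of an output in $[-1,1]$ can be estimated to error $\alpha$ with $\Ot(1/\alpha)$ calls \cite{BHMT}.

(d) The minimum and maximum of $b$ values can be found in time $\Ot(\sqrt b)$ \cite{DH}.

\medskip
We recall why the time in (c) is additive in $d$. Put registers $u_1,\dots,u_d$ in uniform superposition over $\{0,\dots,Q-1\}$, with $Q=\Theta(1/\alpha)$. Draw a label $j$, fetch $u_j$ by random access, and accept with probability $u_j/Q$. Part (b) then gives the phase $\exp(\mathrm i\pi\sum_jp_ju_j)$. An inverse Fourier transform on each register estimates $p_j$, and medians over repetitions reduce the failure probability.

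A \emph{block} is a set of positions made of at most two ranges. For a given block, $N(U)$ is the number of its positions whose value lies in $U$. The next four lemmas are proved in the appendices.

\medskip
\textbf{Lemma 3.2} (Range counting). Consider a block of $b$ positions and a set $U$ in which membership can be tested in time $\Ot(1)$. Let an integer $M\ge N(U)$ and a number $1/2\le r\le M$ be given. In time $\Ot(\sqrt{M(b+M)}/r)$ one can compute a nonnegative measure $\widehat N$ on the grid, with $\Ot(M/r)$ atoms, such that $|\widehat N(J)-N(J\cap U)|\le r$ for all intervals $J$. If $r=1/2$, the error is zero.

\medskip
In the next two lemmas, the norm $|\cdot|$ is the ordinary $\ell_2$ norm in case (a) and the $\ell_1$ norm in case (b). The cases correspond to those of Theorem 1.

\medskip
\textbf{Lemma 3.3} (Vector means). Let a circuit output a random vector $V\in\mathbb R^d$ with $|V|\le1$, and let $0<\alpha\le1$. With $\Ot(1/\alpha)$ calls one can compute $\hat v$ such that, for each fixed $f\in\mathbb R^d$, we have $|\langle f,\hat v-\Ex V\rangle|\le\alpha|f|$ except with negligible probability. In case (a), $d$ is arbitrary. In case (b) we require that $\log d=\Ot(1)$ and that $V$ be given as a list of $\Ot(1)$ nonzero entries. The further time and the number of nonzero entries of $\hat v$ are then $\Ot(1/\alpha)$.

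\medskip
\textbf{Lemma 3.4} (Separating the distance). Let $\eta=2^{-L}$, and let $Z\subset[0,1]^q$ be a finite set containing $0$. There are maps $f,g:Z\to\mathbb R^d$ and a number $\Lambda$, polynomial in $L$, such that for all $y,z,z'\in Z$,
\begin{equation}
\Big|\|y-z\|-\|y\|-\langle f(y),g(z)-g(0)\rangle\Big|\le\Lambda\eta,\qquad |f(y)|\le\Lambda,\qquad |g(z)-g(z')|\le\|z-z'\|.
\label{eq:features}
\end{equation}
In case (a), $\Lambda$ does not depend on $q$. In case (b), $q$ is fixed, $\log d=O(L)$, and $f(y)$ and $g(z)$ have $\Ot(1)$ nonzero entries, computable in time $\Ot(1)$.

\medskip
\textbf{Lemma 3.5} (Tree search). Consider a complete $9$-ary tree of depth at most $D$, where $D\ge1$. Each node has a procedure, with random output, that may read the outputs of its ancestors. The procedures at depth $j$ are given by one circuit of cost $c_j$ (time or queries) that takes the node as input. A leaf accepts or rejects. Let $\pi_i$ be the probability that leaf $i$ accepts when the procedures on its path are run in order. There is a circuit of cost $\Ot(\sum_j3^jc_j)$ that outputs each leaf $i$ with probability at most $\pi_i$, and outputs some leaf with probability at least $\max_i\pi_i/(24D)$.

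\medskip
For deterministic procedures, an accepting leaf can be detected at this cost by the theorem of Vihrovs \cite{Vih}. Our summaries are random, and they affect which leaves accept, so we give a direct proof.

\subsection{Algorithm}

Fix $\eta=2^{-L}$ with $1/\eta=\Ot(\kappa)$. The value of $L$ is chosen in Sec.~\ref{sec:analysis}. Steps 1 and 2 are subroutines used by steps 3 and 4.

\subsubsection{\textbf{Build the summary of a block.}}

Let the block have $b$ positions and let $\lambda=2^{-u}$. We refine the grid if necessary so that it contains $\lambda$. The summary holds the minimum and maximum of the block. It also provides, for every interval $J$ with $|J|\ge\lambda$, a nonnegative measure $\nu_J$ such that
\begin{equation}
|\nu_J(J')-N(J')|\le\frac{\lambda N(J)}{|J|}\qquad\text{for all intervals }J'\subseteq J.
\label{eq:summary}
\end{equation}
Thus sparse regions must be counted more accurately than dense ones. This is affordable because sparse regions hold few elements in total. If $b\le1/\lambda$, we read and sort the block and take $\nu_J=N$. Otherwise we proceed as follows.

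\textit{Step 1.1} Find the minimum and maximum by Lemma 3.1(d). Let $r$ be the least power of two with $r\ge b$, and set $U_r=[0,1)$.

\textit{Step 1.2} Apply Lemma 3.2 to $U_r$, with error $r$ and bound $M_r=16(u+1)r/\lambda$, to obtain $\widehat N_r$. If $r=1/2$, go to step 1.4.

\textit{Step 1.3} An \emph{anchor} is a pair $(\omega,c)$ with $\omega\in\{1,\frac12,\frac14,\dots,\lambda\}$ and $c\in\omega\mathbb Z\cap[0,1)$. Let $U_{r/2}$ be the union, over all anchors, of all intervals $J$ such that
\begin{equation}
c\in J\subseteq U_r\qquad\text{and}\qquad\widehat N_r(J)\le3r\omega/\lambda.
\label{eq:sparse}
\end{equation}
Halve $r$ and return to step 1.2.

\textit{Step 1.4} Keep all $U_r$ and $\widehat N_r$ as sorted lists, with prefix sums of the masses and first moments. Define $\nu_J=\widehat N_r$ for the smallest $r$ with $J\subseteq U_r$.

\subsubsection{\textbf{Estimate a representation from shared summaries.}}

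\textit{Step 2.1} Place the subsequences, in order, at the leaves of a complete $9$-ary tree of depth $D=\lceil\log_9K\rceil$. Extend the sequence by zeros to supply the leaves $i\ge K$. For a node $v$, let $C_v$ be the set of positions common to all subsequences below $v$. The block of $v$ is $C_v\setminus C_{\mathrm{parent}(v)}$, and the block of the root is $C_{\mathrm{root}}$. The sets $C_v$ grow along each path, so the blocks on the path to leaf $i$ partition the positions of $X_i$.

\textit{Step 2.2} For $1\le l\le L$, a \emph{level-$l$ summary} is one with $\lambda=2^{-l-1}$. To estimate $\mu_i$ at level $l$, take level-$l$ summaries of the blocks on the path to $i$. In the equal-width case, their minima and maxima determine the bounds $a_i^t$.

\textit{Step 2.3} Define coordinate $t$ of the estimate $Y_i^l\in[0,1]^q$ as follows, where $J=I_i^t$. If $|J|<2\lambda$, take $\lambda\lceil a_i^{t-1}/\lambda\rceil$. Otherwise let $\nu$ be the sum of the measures $\nu_J$ of the blocks. Take the mean of $\nu$ on $J$, or the midpoint of $J$ if $\nu(J)=0$. At level $0$, put $Y_i^0=0$.

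\subsubsection{\textbf{Learn the mean distance $\bar S$ and the function $F$.}}

\textit{Step 3.1} For each $l$, compute, measure and store the level-$l$ summaries of all nodes whose depth $j$ satisfies $9^j\le2^{L-l}$. The \emph{level-$l$ sampler}, given $k$, computes the remaining summaries on the path to $k$ afresh and outputs $Y_k^l$. In steps 3.2 and 3.3, the indices $k,k'$ are independent and uniform in $\{0,\dots,K-1\}$, and each estimate comes from a separate call to a sampler.

\textit{Step 3.2} Let $\phi_{l,l'}=\|Y_k^l-Y_{k'}^{l'}\|$, and let $\phi_{l,l'}=0$ if an index is $-1$. For $0\le l,l'\le L$, estimate the mean of
\begin{equation}
\Delta_{l,l'}=\phi_{l,l'}-\phi_{l-1,l'}-\phi_{l,l'-1}+\phi_{l-1,l'-1}
\end{equation}
to error $\eta$ by Lemma 3.1(c). Let $\widehat S$ be the sum of these estimates.

\textit{Step 3.3} (versions (a) and (b)) Take $f,g$ from Lemma 3.4, with $Z$ the set of vectors in $[0,1]^q$ representable at the working precision. For $1\le l\le L$, apply Lemma 3.3 with $\alpha=2^{l-L}$ to
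$V_l=[g(Y_k^l)-g(Y_k^{l-1})]/(3\cdot2^{-l})$. Store the results $\hat v_l$ and define
\begin{equation}
\widehat F(y)=\|y\|+\sum_{l=1}^L3\cdot2^{-l}\langle f(y),\hat v_l\rangle.
\end{equation}

\textit{Step 3.4} (version (c), in place of step 3.3) Let $\beta$ be negligible. For $1\le l\le L$, draw a list $\mathcal R_l$ of $\lceil18\cdot4^{L-l}\ln(2/\beta)\rceil$ independent uniform indices. If this number exceeds $K$, let $\mathcal R_l$ contain each index once instead. Compute and store $Y_k^l$ and $Y_k^{l-1}$ for all $k\in\mathcal R_l$, using a single summary for each node and level throughout this step. To evaluate $\widehat F(y)$, estimate each of the $L$ averages in
\begin{equation}
\|y\|+\sum_{l=1}^L\frac1{|\mathcal R_l|}\sum_{k\in\mathcal R_l}\big(\|y-Y_k^l\|-\|y-Y_k^{l-1}\|\big)
\label{eq:sampled}
\end{equation}
to error $\eta$ by Lemma 3.1(c).

\subsubsection{\textbf{List the anomalous subsequences.}}

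\textit{Step 4.1} The procedure of a node computes a fresh level-$L$ summary of its block. A leaf $i$ rejects if $i\ge K$ or if $i$ is already listed. Otherwise it forms $Y_i^L$ and accepts if
\begin{equation}
\widehat F(Y_i^L)-(\delta-\varepsilon/2)\widehat S\ge0.
\label{eq:test}
\end{equation}

\textit{Step 4.2} Run rounds $j=0,1,\dots,D$. Round $j$ starts with an empty list. It runs the procedures of all nodes of depth less than $j$ and stores their measured outputs. Then, for each node of depth $j$, it applies Lemma 3.5 repeatedly to the subtree of that node and lists each leaf returned. It moves to the next node after $R_0$ consecutive runs return nothing, where $R_0=\Ot(1)$ is such that $e^{-R_0/(48D)}$ is negligible. The round is abandoned as soon as its list has more than $9^j$ entries. Output the list of the first round that is not abandoned.

\subsection{Complexity and Error Analysis}
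\label{sec:analysis}

(i) Step 1 takes time $\Ot(\sqrt{b/\lambda})$ and achieves Eq.~\eqref{eq:summary}.

We first check that $N(U_r)\le M_r$, as Lemma 3.2 requires. This is clear for the initial $r$. Suppose it holds for some $r\ge1$, and fix an anchor. An interval satisfying Eq.~\eqref{eq:sparse} has $N(J)\le3r\omega/\lambda+r\le4r\omega/\lambda$. All these intervals contain $c$. Their union is therefore the union of two of them, the one reaching farthest left and the one reaching farthest right. The values of $\omega$ sum to $u+1$ over all anchors, so
\begin{equation}
N(U_{r/2})\le8(u+1)r/\lambda=M_{r/2}.
\end{equation}

Since $\widehat N_r$ is nonnegative, Eq.~\eqref{eq:sparse} is preserved when $J$ shrinks towards $c$. The two extreme endpoints can thus be found by binary search. There are at most $2/\lambda$ anchors, so step 1.3 takes time $\Ot(1/\lambda)$ and produces at most $2/\lambda$ intervals. Step 1.2 takes time $\Ot(\sqrt{b/(\lambda r)}+1/\lambda)$. As $b>1/\lambda$ and there are $O(\log b)$ values of $r$, the total is $\Ot(\sqrt{b/\lambda})$. The summary has $\Ot(1/\lambda)$ words, and it gives the mass and first moment of $\nu_J$ on $J$ in time $\Ot(1)$.

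Now let $|J|\ge\lambda$, and let $r$ be smallest with $J\subseteq U_r$. If $r=1/2$, the counts inside $J$ are exact. Otherwise choose an anchor with $\omega\le|J|<2\omega$ and $c\in J$. Since $J\not\subseteq U_{r/2}$, we have $\widehat N_r(J)>3r\omega/\lambda$, and so
\begin{equation}
N(J)>2r\omega/\lambda>r|J|/\lambda.
\end{equation}
The error on each subinterval of $J$ is at most $r<\lambda N(J)/|J|$, as required.

\medskip
(ii) Step 2 gives $\|Y_i^l-\mu_i\|\le2^{-l}$. Given the summaries, it takes time $\Ot(\min\{q,2^l\})$ and no queries.

The error bound is trivial for $l=0$. For $l\ge1$ we show that each coordinate has error at most $2\lambda=2^{-l}$. This is immediate if $|J|<2\lambda$. Otherwise sum Eq.~\eqref{eq:summary} over the blocks. Its right side is additive, so it holds for $\nu$ and the counts $N$ of the whole subsequence. If $N(J)=0$, then $\nu(J)=0$ and the coordinate is exact. If $N(J)>0$, then $\nu(J)\ge N(J)/2$. Write $J=[a,a')$, let $\mu$ and $\hat\mu$ be the means of $N$ and $\nu$ on $J$, and let $\sigma$ be the restriction of $\nu-N$ to $J$. Then
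\begin{equation}
\nu(J)(\hat\mu-\mu)=\int(z-\mu)\,d\sigma(z)=\int_\mu^{a'}\sigma\{z>y\}\,dy-\int_a^\mu\sigma\{z<y\}\,dy.
\end{equation}
Each integrand on the right is at most $\lambda N(J)/|J|$ in absolute value. Hence $|\hat\mu-\mu|\le\lambda N(J)/\nu(J)\le2\lambda$. In particular,
\begin{equation}
\|Y_k^l-Y_k^{l-1}\|\le3\cdot2^{-l}.
\label{eq:increment}
\end{equation}

For the time, group the indices $t$ by the value of $\lceil a_i^{t-1}/\lambda\rceil$. There are at most $1/\lambda+1$ groups. Each is a range of indices and is found by binary search. Only the last index of a group can have $|I_i^t|\ge2\lambda$. Thus $Y_i^l$, as a function of $t$, has $O(\min\{q,2^l\})$ constant pieces, and we store it in this form. The distance between two such vectors takes time $\Ot(1)$ per piece.

We also need the sizes of the blocks. A node of depth $j$ has $|C_v|=\max\{0,n-(9^{D-j}-1)s\}$. For $j\ge1$ its block therefore has at most $8\cdot9^{D-j}s$ positions. Since $9^Ds\le9m$ and $n\le m$, every block at depth $j\ge0$ has at most $\min\{n,72m/9^j\}$ positions. By (i), a level-$l$ summary at depth $j$ takes time
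\begin{equation}
\Ot\big(2^{l/2}\min\{\sqrt n,\ 3^{-j}\sqrt m\}\big).
\label{eq:nodecost}
\end{equation}

\medskip
(iii) Step 3 has the costs in Table~\ref{tab}. There is a polynomial $P(L)$ such that, for each fixed $y\in Z$ and except with negligible probability,
\begin{equation}
|\widehat S-\bar S|\le P(L)\eta,\qquad|\widehat F(y)-F(y)|\le P(L)\eta.
\label{eq:learned}
\end{equation}

By Eq.~\eqref{eq:nodecost}, the summaries stored in step 3.1 at depth $j$ and level $l$ cost $\Ot(3^j2^{l/2}\sqrt m)\le\Ot(\sqrt{m/\eta})$ together. A summary that is not stored has $9^j>2^{L-l}$, and costs $\Ot(2^{l-L}\sqrt{m/\eta})$. With (ii), it follows that $\Ot(2^{L-l})$ calls to samplers of level at most $l$ take
\begin{equation}
\Ot\big(\sqrt{m/\eta}\big)\text{ queries}\qquad\text{and}\qquad\Ot\big(\sqrt{m/\eta}+1/\eta\big)\text{ time}.
\label{eq:budget}
\end{equation}
The time includes the computation of distances between their outputs.

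In step 3.2, Eq.~\eqref{eq:increment} gives $|\Delta_{l,l'}|\le6\cdot2^{-\max\{l,l'\}}$. Its mean therefore needs $\Ot(2^{L-\max\{l,l'\}})$ calls, and Eq.~\eqref{eq:budget} applies. Once the stored summaries are fixed, the distribution of $Y_k^l$ depends only on $k$ and $l$. So the means of the $\Delta_{l,l'}$ telescope to $\Ex\phi_{L,L}$, which is within $2\eta$ of $\bar S$. Thus $|\widehat S-\bar S|\le[(L+1)^2+2]\eta$.

In step 3.3, Eqs.~\eqref{eq:features} and \eqref{eq:increment} give $|V_l|\le1$. Lemma 3.3 makes $\Ot(2^{L-l})$ calls, so Eq.~\eqref{eq:budget} bounds the queries in version (a) and the time in version (b). The means telescope again:
\begin{equation}
\sum_l3\cdot2^{-l}\,\Ex V_l=\Ex g(Y_k^L)-g(0).
\end{equation}
Each level adds an estimation error of at most $3\Lambda\eta$, and $\Ex\|y-Y_k^L\|$ is within $\eta$ of $F(y)$. By Eq.~\eqref{eq:features}, $|\widehat F(y)-F(y)|\le(3L\Lambda+\Lambda+1)\eta$. Evaluating $\widehat F$ needs no queries, and in version (b) it takes time $\Ot(1)$.

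In step 3.4, imagine that one summary for every node and level is drawn in advance, which fixes all $Y_k^l$. By Eq.~\eqref{eq:increment} and Hoeffding's inequality, each average in Eq.~\eqref{eq:sampled} is within $\eta$ of the corresponding average over all $k$, except with probability $\beta$. Those averages telescope, so $|\widehat F(y)-F(y)|\le(2L+1)\eta$.

For the cost of step 3.4, write $R=|\mathcal R_l|$, so that $R\le K$ and $R=\Ot(4^{L-l})$. The paths to $\mathcal R_l$ meet at most $\min\{9^j,R\}\le3^j\sqrt R$ nodes of depth $j$. By Eq.~\eqref{eq:nodecost}, their summaries cost $\Ot(2^{l/2}\min\{\sqrt{Rm},R\sqrt n\})$. Forming the vectors costs $\Ot(2^lR)$. Both costs are $\Ot(\min\{\sqrt m/\eta,\sqrt n/\eta^2\})$. To evaluate $\widehat F$ at a vector $y$ with $O(1/\eta)$ pieces, first compute prefix sums of $y_t$ and $y_t^2$ over the pieces. A term of level $l$ then takes time $\Ot(2^l)$, and its average needs $\Ot(2^{L-l})$ calls. One evaluation therefore takes time $\Ot(1/\eta)$.

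\begin{table}[h]
\caption{Costs of the three versions, up to the factors hidden by $\Ot$.}
\label{tab}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline\hline
 & (a) queries & (b) time & (c) time\\ \hline
steps 3.1--3.2 & $\sqrt{\kappa m}$ & $\sqrt{\kappa m}+\kappa$ & $\sqrt{\kappa m}+\kappa$\\
step 3.3 or 3.4 & $\sqrt{\kappa m}$ & $\sqrt{\kappa m}+\kappa$ & $\min\{\kappa\sqrt m,\kappa^2\sqrt n\}$\\
one test \eqref{eq:test}, given the summaries & $0$ & $1$ & $\kappa$\\
step 4 & $\sqrt{\kappa mT}$ & $\sqrt{\kappa mT}$ & $\sqrt{\kappa mT}+\kappa\sqrt{KT}$\\
\hline\hline
\end{tabular}
\end{table}

(iv) Step 4 returns a correct list at the cost in Table~\ref{tab}.

Choose the least $L\ge1$ with $(P(L)+1)2^{-L}\le1/(4\kappa)$. Then $1/\eta=\Ot(\kappa)$. Fix $i<K$ and run the procedures on its path. The vector $Y_i^L$ is independent of step 3, so Eq.~\eqref{eq:learned} applies to it. Also $F$ is $1$-Lipschitz. Except with negligible probability, the left side of Eq.~\eqref{eq:test} therefore differs from $(h_i-\delta+\varepsilon/2)\bar S$ by at most
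\begin{equation}
\frac{1+\delta}{4\kappa}\le\frac{\varepsilon\bar S}4.
\end{equation}
The test then passes if $h_i\ge\delta$ and fails if $h_i\le\delta-\varepsilon$.

Now condition on the results of step 3 and on the summaries stored in a round. By Markov's inequality and a union bound over the leaves and rounds, the conditional error probabilities of all these tests are negligible, except with negligible probability. By Lemma 3.5, a run then returns an index with $h_i\le\delta-\varepsilon$ with negligible probability. If its subtree contains an unlisted $i$ with $h_i\ge\delta$, it returns a new index with probability at least $1/(48D)$. So, except with negligible probability, no list has more than $T$ entries, and a round that is not abandoned misses no anomaly. In particular, the algorithm stops at the latest in the first round with $9^j\ge T$.

Let $c_j$ be the cost of a procedure at depth $j$, and let $c_*$ be the cost of one test. By Eq.~\eqref{eq:nodecost},
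\begin{equation}
W=\sum_{j=0}^D3^jc_j=\Ot\big(\sqrt{\kappa m}+c_*\sqrt K\big).
\end{equation}
In round $j$, the stored summaries cost $\sum_{j'<j}9^{j'}c_{j'}\le3^jW$. The round makes $\Ot(9^j)$ runs, each of cost $\Ot(3^{-j}W)$. Its total cost is $\Ot(3^jW)$, so step 4 costs $\Ot(\sqrt T\,W)$. Adding the entries of each column of Table~\ref{tab} proves Theorem 1. \qedbox

\medskip
In version (c), every random access addresses either classical data or an array of $\Ot(\kappa)$ words. An access of the second kind can be replaced by a scan of the array. Thus a QRAM holding only classical data, namely the input and the tables that the algorithm has measured, suffices for time $\Ot(\kappa^2\sqrt{mT})$.

\section{Lower Bounds}
\label{sec:lower}

\textbf{Theorem 2}. \emph{There are absolute constants $E_0,\delta_0>0$ with the following property. Let $q=2$ with equal-width bounds, and let $1\le s\le n$, $1/n\le\varepsilon\le1/1800$ and $1\le T\le m/(202n)$. There are a threshold $\delta\le\delta_0$ and a family of sequences on which the detection problem, with success probability $2/3$, requires $\Omega(\sqrt{mT/\varepsilon})$ quantum queries and $\Omega(m)$ classical queries. Every sequence in the family has $w=O(\log(1/\varepsilon))$, $\bar S\ge E_0$, no empty subsection, and exactly $T$ scores above $\delta-\varepsilon$. The bounds $a_i^t$ are the same throughout the family.}

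\medskip
Here $\kappa=\Theta(1/\varepsilon)$ and $\kappa=O(m)$, so Theorem 1(a) and (b) are optimal up to logarithmic factors in this range. The proof embeds copies of the counting problem of Nayak and Wu \cite{NW}, in such a way that only one of the overlapping subsequences is sensitive to each copy.

\medskip
\textit{Proof.} (i) \emph{The sequences.} We use values close to $0$, $1$ and $2$, which $x\mapsto(x+1)/4$ takes into $[0,1)$. We also use the ordinary Euclidean norm $|\cdot|$. Neither change affects the scores, and $\bar S$ changes by a constant factor.

Put $r=\lfloor1/(900\varepsilon)\rfloor$, so that $2\le r\le n/900$. Let $\tau$ be a small power of two. Choose a multiple $p$ of $s$ with $100n\le p<101n$, and let $M=\lfloor m/p\rfloor$. Then $M\ge2T$ and $M\ge m/(202n)$. The subsequences starting at $0,p,\dots,(M-1)p$ are called \emph{candidates}. Outside them the sequence alternates between $0$ and $2$. Each candidate has the form
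\begin{equation}
-4\tau,\ \underbrace{2,\dots,2}_{r-1},\ \underbrace{1\pm\tau,\dots,1\pm\tau}_{n-2r\text{ hidden entries}},\ \underbrace{0,\dots,0}_{r-1},\ 2+4\tau .
\end{equation}
A candidate is \emph{light} if exactly $9r$ hidden entries equal $1+\tau$, and \emph{heavy} if exactly $9r+1$ do. The family consists of all such sequences with $T$ heavy and $M-T$ light candidates. The minimum and maximum of a subsequence never depend on the hidden entries, and they lie in different subsections.

(ii) \emph{The representations.} Define the \emph{ideal} representation by assigning elements to subsections as usual and then setting $\tau=0$ in the means. Each coordinate changes by at most $4\tau$. There are three kinds of subsequence.

A subsequence that meets no candidate has representation $y^*=(0,2)$. At most $3Mn/s\le0.03m/s\le0.05K$ subsequences meet a candidate.

A subsequence that partly overlaps a candidate contains exactly one of its two end entries. Its amplitude domain is $[-4\tau,2]$ or $[0,2+4\tau]$, with midpoint $1-2\tau$ or $1+2\tau$. All its hidden entries therefore fall in the same subsection. Its ideal representation has the form $(0,y_2)$ with $1\le y_2\le2$, or $(y_1,2)$ with $0\le y_1\le1$. It is independent of the hidden entries and is within distance $1$ of $y^*$.

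A candidate has midpoint $1$. Its upper subsection has $u=10r$ elements if it is light and $u=10r+1$ if it is heavy. Its ideal representation is
\begin{equation}
y(u)=\Big(1-\frac r{n-u},\ 1+\frac ru\Big).
\end{equation}

The multiset of ideal representations is thus the same throughout the family, and so are the ideal $F$ and $\bar S$.

(iii) \emph{The scores.} All ideal representations lie in a unit square, so $\bar S\le\sqrt2$. At least $Mn/(2s)\ge K/404$ subsequences start in a candidate at offset at most $n/2$. Each contains at least $0.4n$ hidden entries and is at distance at least $0.4$ from $y^*$. Hence $\bar S\ge0.95\cdot0.4/404$.

For real $u\in[10r,10r+1]$, both coordinates of $y(u)-y^*$ have absolute value in $[0.9,1]$, and $n-u\ge10u$. Therefore
\begin{equation}
|y(u)-y^*|\ge0.9\sqrt2,\qquad\frac{d}{du}|y(u)-y^*|\ge\frac{0.9-0.01}{\sqrt2}\,\frac r{u^2}\ge\frac{0.6\,r}{u^2},\qquad|y'(u)|\le\frac{1.01\,r}{u^2}.
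\end{equation}
At least $95\%$ of the representations equal $y^*$. So the value of $F$ at a candidate exceeds its value at any other subsequence by at least $0.95(0.9\sqrt2-1)-0.05\sqrt2>0$. For the same reason,
\begin{equation}
F(y(10r+1))-F(y(10r))\ge\frac{(0.95\cdot0.6-0.05\cdot1.01)\,r}{(11r)^2}\ge\frac1{300r}.
\end{equation}
The heavy candidates thus have the largest ideal score $h^*$, where $1\le h^*=O(1)$. Every other ideal score is at most $h^*-1/(450r)\le h^*-2\varepsilon$.

Since $\bar S=\Omega(1)$, true and ideal scores differ by $O(\tau)$. Choose $\tau=\Theta(\varepsilon)$ so that they differ by less than $\varepsilon/2$ and the true $\bar S$ is at least half the ideal one. Put $\delta=h^*-\varepsilon/2$. The only correct output is then the set of heavy candidates.

(iv) \emph{Quantum queries.} We use the spectral adversary bound \cite{BSS}, as stated in Ref.~\cite{HLS}. Let $\Gamma$ be a nonzero, nonnegative symmetric matrix indexed by the inputs, which vanishes on pairs with equal output. Let $\Gamma_j$ keep only the entries for pairs that differ at position $j$. Then $\Omega(\|\Gamma\|_{\rm op}/\max_j\|\Gamma_j\|_{\rm op})$ queries are necessary.

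Join two sequences if one arises from the other by lowering a hidden entry in a heavy candidate and raising one in a light candidate. Joined sequences have different outputs. There are $A=T(9r+1)$ choices for the first entry and $B=(M-T)(n-11r)$ for the second. The graph is $AB$-regular, so its adjacency matrix $\Gamma$ has norm $AB$. Each $\Gamma_j$ is the adjacency matrix of a bipartite graph with degrees at most $A$ on one side and $B$ on the other, so its norm is at most $\sqrt{AB}$. The lower bound is $\Omega(\sqrt{AB})=\Omega(\sqrt{mT/\varepsilon})$.

(v) \emph{Classical queries.} Fix $T-1$ heavy candidates, and fix $9r$ raised entries in each of the others. Place the last raised entry uniformly among the $(M-T+1)(n-11r)=\Omega(m)$ available positions. A deterministic algorithm with $Q$ queries sees it with probability $O(Q/m)$. If it does not see it, it outputs a fixed list, which is correct for at most half of the placements. Success probability $2/3$ thus needs $Q=\Omega(m)$. Averaging over the random choices extends this to randomized algorithms. \qedbox

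\section{Conclusion}
\label{sec:concl}

When the threshold is bounded and the normalized mean distance is at least a known constant, the anomalies of ADPAAD can be listed with $\Ot(\sqrt{mT/\varepsilon})$ queries to the sequence. This is optimal up to logarithmic factors in the range of Theorem 2. With quantum random access gates, the same bound holds for the time if $q$ is fixed and $\varepsilon\ge1/m$.

Two questions remain open. For growing $q$, our time bound can exceed the query bound by a factor $\varepsilon^{-1/2}$. Our lower bound also does not cover $T>m/(202n)$, which matters mainly when the windows overlap heavily.

\appendix

\section{Detailed analysis of range counting}

\textit{Proof of Lemma 3.2.} Put $\rho=r/(2w+6)$. We first estimate $N(J\cap U)$ to error $\rho$ for all $J$ in a given family of $O(M/\rho)$ disjoint intervals.

Add $M$ dummy positions to the block. By Lemma 3.1(a), the uniform superposition over the dummies and the positions with value in $U$ can be prepared in time $\Ot(\sqrt{(b+M)/M})$. Label each position by the interval containing its value, by ``dummy'', or by ``other''. The label probabilities satisfy
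\begin{equation}
p_{\rm dummy}\ge\tfrac12,\qquad p_J\le p_{\rm dummy},\qquad N(J\cap U)=Mp_J/p_{\rm dummy}.
\end{equation}
Errors of at most $\alpha\le1/4$ in the probabilities change the ratio $p_J/p_{\rm dummy}$ by at most $8\alpha$. Lemma 3.1(c) with $\alpha=\rho/(8M)$ thus gives all the counts in time $\Ot(\sqrt{M(b+M)}/\rho)$.

We now build a dyadic digest, in the manner of Ref.~\cite{SBAS}. Call $[0,1)$ active. For each of the $w$ depths in turn, estimate the counts of both halves of every active interval of the previous depth. A half becomes active if its estimate exceeds $2\rho$. An active half has count greater than $\rho$, so each depth has at most $M/\rho$ active intervals. An inactive half has count at most $3\rho$.

For a grid point $z<1$, walk from $[0,1)$ towards $z$ until an inactive interval or a single grid cell is reached. Whenever the walk enters a right half, add the estimate of the left half. Call the sum $G(z)$. Let $G(1)$ be the sum of the estimates of the two halves of $[0,1)$. Then $G(0)=0$, the function $G$ has $O(wM/\rho)$ steps, and
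\begin{equation}
|G(z)-N([0,z)\cap U)|\le(w+3)\rho=r/2.
\end{equation}
Replace $G$ by its running maximum. This preserves the bound, because the true count is nondecreasing. If $r=1/2$, also round to the nearest integer, which makes $G$ exact. Finally put $\widehat N([a,a'))=G(a')-G(a)$. \qedbox

\section{Detailed analysis of the tools for step 3}

\textit{Proof of Lemma 3.3.} (a) The method is that of gradient-based mean estimation \cite{CHJ}, made nearly unbiased in the spirit of Ref.~\cite{ACGN}. Choose $H\ge1$ with $H=\Ot(1)$ and $e^{-H^2/4}H/\alpha$ negligible. Put $\tau=H/\alpha$ and $R=\lceil2\tau^2/\alpha\rceil$. Repeating each coordinate $R$ times and dividing by $\sqrt R$ is an isometry. We may therefore assume $|V_j|\le R^{-1/2}$ for all $j$, and apply the adjoint of this isometry to the final estimate. Write $v=\Ex V$.

For $u\in\{\pm1\}^d$, let $\psi(u)$ be the mean over $V$ of $\langle u,V\rangle$ truncated to $[-H,H]$. One call gives a circuit that accepts $u$ with probability $(H+\psi(u))/(2H)$. By Lemma 3.1(b), $\Ot(H\tau)=\Ot(1/\alpha)$ calls prepare $2^{-d/2}\sum_ue^{\mathrm i\tau\psi(u)}|u\rangle$, up to a global phase. For uniform $u$, the inequalities of Jensen and Hoeffding give
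\begin{equation}
\Ex_u|\psi(u)-\langle u,v\rangle|^2\le\int_0^\infty4t\,e^{-(H+t)^2/2}\,dt\le4e^{-H^2/2}.
\end{equation}
The state is thus within the negligible distance $2\tau e^{-H^2/4}$ of
\begin{equation}
\bigotimes_j\frac{e^{\mathrm i\tau v_j}|{+1}\rangle+e^{-\mathrm i\tau v_j}|{-1}\rangle}{\sqrt2}.
\end{equation}
Measuring this product state in the Pauli-$Y$ basis gives independent signs $\xi_j$ with means $\sin(2\tau v_j)$. Put $\hat v=\xi/(2\tau)$. The bias of coordinate $j$ is at most $\tau^2|v_j|^3\le\alpha|v_j|/2$, so $|\Ex\hat v-v|\le\alpha/2$. By Hoeffding's inequality, $|\langle f,\hat v-\Ex\hat v\rangle|\le H|f|/(2\tau)=\alpha|f|/2$ except with probability $2e^{-H^2/2}$.

(b) Given $V$, output the label $(j,\operatorname{sgn}V_j)$ with probability $|V_j|$, and a blank label with the remaining probability. Then $\Ex V_j=p_{j,+}-p_{j,-}$. A sample of $\Ot(1/\alpha)$ labels contains every label of probability at least $\alpha/2$, except with negligible probability. Merge all unsampled labels into one, and estimate the probabilities of the sampled labels to error $\alpha/2$ by Lemma 3.1(c). Use the estimate $0$ for each unsampled label. Every coordinate of the resulting $\hat v$ has error at most $\alpha$, which proves the claim. \qedbox

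\medskip
\textit{Proof of Lemma 3.4.} It suffices to obtain Eq.~\eqref{eq:features} with a Lipschitz constant for $g$ that is polynomial in $L$. We can then divide $g$ by this constant and multiply $f$ by it.

(a) We use Fourier features \cite{RR}. Let $\theta\in\mathbb R^q$ be a centered Gaussian vector with covariance $I/q$, so that $\theta\cdot z$ has variance $\|z\|^2$. Give $\omega\in[\eta,1/\eta]$ the measure $d\omega/\omega$, whose total mass is $O(L)$. In the Hilbert space of square-integrable $\mathbb R^2$-valued functions of $(\omega,\theta)$, put
\begin{equation}
e(z)=\big(\cos(\omega\,\theta\cdot z),\ \sin(\omega\,\theta\cdot z)\big),\qquad f(y)=-\sqrt{2/\pi}\,e(y),\qquad g(z)=e(z)/\omega.
\end{equation}
Then $|f(y)|^2=O(L)$. At each $(\omega,\theta)$, the vector $g(z)-g(z')$ has length at most $|\theta\cdot(z-z')|$, so $|g(z)-g(z')|^2\le O(L)\|z-z'\|^2$. For $\zeta=\|y-z\|\le1$ we have
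\begin{equation}
\langle f(y),g(z)\rangle=-\sqrt{\frac2\pi}\int_\eta^{1/\eta}\frac{e^{-\omega^2\zeta^2/2}}{\omega^2}\,d\omega,\qquad
\zeta=\sqrt{\frac2\pi}\int_0^\infty\frac{1-e^{-\omega^2\zeta^2/2}}{\omega^2}\,d\omega.
\end{equation}
The second identity follows by integration by parts. The ranges $\omega<\eta$ and $\omega>1/\eta$ contribute at most $2\eta$ to it. Hence $\|y-z\|-\langle f(y),g(z)\rangle$ is within $2\eta$ of a constant independent of $y$ and $z$. Subtracting the case $z=0$ gives the first inequality of Eq.~\eqref{eq:features}. Since $Z$ is finite, these vectors span a finite-dimensional space.

(b) We use interpolation as in the fast multipole method \cite{GR,FD}. Constants may depend on $q$. Put $A=3+2\sqrt q$. For a dyadic cube $Q\subseteq[0,1]^q$ with center $c$ and side $\ell\ge\eta$, let
\begin{equation}
\Phi_Q(z)=\min\Big\{1,\ \max\Big\{0,\ 2-\frac{|z-c|_\infty}{A\ell}\Big\}\Big\}.
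\end{equation}
If $Q$ has a parent $Q'$, put $\Psi_Q=\Phi_{Q'}-\Phi_Q$. This function is bounded by $1$ in absolute value, is $O(1/\ell)$-Lipschitz, and vanishes unless $A\ell<|z-c|_\infty<5A\ell$. Let $Q_0\supset\dots\supset Q_L$ be dyadic cubes containing $y$, with sides $1,\frac12,\dots,\eta$. On the unit cube $\Phi_{Q_0}=1$, and on the support of $\Phi_{Q_L}$ we have $\|y-z\|=O(\eta)$. Therefore
\begin{equation}
\|y-z\|=\sum_{j=1}^L\Psi_{Q_j}(z)\,\|y-z\|+O(\eta).
\label{eq:partition}
\end{equation}

Suppose $\Psi_Q(z)\ne0$. On the complex polydisc $|y_t-c_t|\le2\ell$ we have
$\operatorname{Re}\sum_t(y_t-z_t)^2\ge(A-2)^2\ell^2-4q\ell^2>0$.
So $y\mapsto\|y-z\|$ extends holomorphically to this polydisc, with modulus $O(1)$. For a function that is holomorphic and $O(1)$ on the disc of radius $4$, interpolation at $L+1$ Chebyshev points of $[-1,1]$ has error $O(4^{-L})$. Moreover, the absolute values of the Lagrange polynomials sum to $O(\log(L+1))$ on $[-1,1]$ \cite[Theorems 8.2 and 15.2]{Tre}. Applying these facts in one variable at a time gives, for $y\in Q$,
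\begin{equation}
\|y-z\|=\sum_\zeta\chi_{Q,\zeta}(y)\,\|\zeta-z\|+O(\eta).
\label{eq:interp}
\end{equation}
Here $\zeta$ runs over the $(L+1)^q$ product nodes in $Q$, and $\chi_{Q,\zeta}$ are their Lagrange polynomials.

Index the coordinates by pairs $(Q,\zeta)$, where $Q$ has a parent. Put $g_{Q,\zeta}(z)=\Psi_Q(z)\|\zeta-z\|$. Put $f_{Q,\zeta}(y)=\chi_{Q,\zeta}(y)$ if $Q\in\{Q_1,\dots,Q_L\}$, and $f_{Q,\zeta}(y)=0$ otherwise. Equations~\eqref{eq:partition} and \eqref{eq:interp} give $\|y-z\|=\langle f(y),g(z)\rangle+O(L\eta)$, and we again subtract the case $z=0$.

The norm $|f(y)|$ is bounded by a polynomial in $L$. Each $z$ lies in the support of $O(1)$ functions $\Psi_Q$ of each side length. So both $f(y)$ and $g(z)$ have $O(L^{q+1})$ nonzero entries, which are given by the formulas above. Each $g_{Q,\zeta}$ is $O(1)$-Lipschitz, because $\|\zeta-z\|=O(\ell)$ on the support of $\Psi_Q$. Thus $|g(z)-g(z')|\le O(L^{q+1})\|z-z'\|$. \qedbox

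\section{Detailed analysis of the tree search}

\textit{Proof of Lemma 3.5.} We use recursive amplitude amplification \cite{HMW,AA}. Each amplification is skipped with a small probability $\gamma=1/(4D)$, so that it cannot reduce the success probability to zero.

For a leaf $v$, the circuit $A_v$ runs the procedure of $v$ and outputs $v$ if it accepts. For an internal node $v$, the circuit $A'_v$ runs the procedure of $v$, chooses a child in uniform superposition, and runs the circuit of that child. The circuit $A_v$ applies $A_v'$ and then one step of amplitude amplification on the event that a leaf is output. Both reflections in this step are controlled by a fresh qubit that is $1$ with probability $1-\gamma$. The reflections do not act on the registers of the ancestors.

Thus $A_v$ uses $A_v'$ or its inverse three times. The reflection about the initial state at depth $j$ takes time $\Ot(\sum_{j'\ge j}c_{j'})$ and no queries. The total cost at the root is $\Ot(\sum_j3^jc_j)$.

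Fix the outputs of the ancestors of $v$, and let $p$ be the probability that $A'_v$ outputs a leaf. One amplification step multiplies the successful component by $\pm(3-4p)$. So passing from $A'_v$ to $A_v$ multiplies the probability of each leaf by
\begin{equation}
a(p)=(1-\gamma)(3-4p)^2+\gamma\le9.
\end{equation}
Each child is chosen with probability $1/9$. By induction from the leaves, $A_v$ outputs a leaf $i$ with probability at most the conditional probability that $i$ accepts. At the root this is the first claim.

For the second claim, we use
\begin{equation}
p\,a(p)\ge\min\{9(1-2\gamma)p,\ \gamma/3\}\qquad(0\le p\le1).
\label{eq:growth}
\end{equation}
Indeed, $a(p)\ge9(1-\gamma)^2$ if $p\le\gamma/3$, $a(p)\ge1$ if $p\le1/2$, and $a(p)\ge\gamma$ always.

Fix a leaf $i$, a node $v$ of height $e$ on its path, and the outputs of the ancestors of $v$. Let $\pi$ be the conditional probability that $i$ accepts. We claim that $A_v$ outputs some leaf with probability at least $\beta_e\pi$, where $\beta_e=(1-2\gamma)^e\gamma/3$. This is clear for $e=0$. For $e\ge1$, apply the claim to the child on the path to $i$, and average over the output of $v$. This gives $p\ge\beta_{e-1}\pi/9$, and Eq.~\eqref{eq:growth} then gives $p\,a(p)\ge\beta_e\pi$. Finally, $\beta_e\ge\gamma/6=1/(24D)$ for all $e\le D$. \qedbox

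\end{document}
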